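\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{props}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Tail Thresholds for Dynamic Programming\\ with Sampled L\'evy Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic programming principle for L\'evy-driven control needs no moments of the noise. We show that its use does need a tail condition when the law of the large jumps is known only through $n$ samples. For Lipschitz systems with bounded Lipschitz rewards, and for every tail bound no lighter than a fixed power law, we determine up to constants the worst-case minimax regret and the worst-case minimax error in the value. If $G$ bounds the tail of the logarithm of the jump size, the rate $n^{-1/2}$ holds for all such systems if and only if $\int^\infty\sqrt{G(y)/y}\,dy<\infty$. If the Lipschitz constant of the large jumps does not grow with their size, the condition becomes $\int^\infty G(y)y^{-1/2}dy<\infty$. In each case one explicit problem gives the lower bound for all these tails.
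\end{abstract}

\section{Introduction}

For a controlled process $X$ with running reward $f$ and value function $V$, the dynamic programming principle (DPP) is the identity
\begin{equation}\label{dpp}
V(s,x)=\sup_{u\in\mathcal A_s}\E\Big(\int_s^\tau f(t,X_t,u_t)\,dt+V(\tau,X_\tau)\Big)
\end{equation}
for stopping times $\tau$ with values in $[s,T]$. Goldys and Wu \cite{GW} proved it for Lipschitz jump diffusions with bounded continuous rewards and an arbitrary L\'evy measure, removing the moment of positive order required by Z\u alinescu \cite{Z}. They delete the jumps of size at least $M$ and let $M\to\infty$. Bondi and Priola \cite{BP} later proved a stronger form of \eqref{dpp} by means of stochastic flows. Li, Wang and Xi \cite{LWX} extended the cut-off method to Hawkes noise, with an error bound proportional to the deleted mass. Thus the tail of the noise plays no role in the validity of the DPP.

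We ask how far this indifference to the tail can be pushed. To use \eqref{dpp} one must integrate against the law of the large jumps, and this law is often available only through a sample. The empirical law again describes a noise with bounded jumps, so it is a data-driven version of the cut-off in \cite{GW}. Does it give the value and a good control at the usual rate $n^{-1/2}$, whatever the tail? If not, can another method do so?

The root-$n$ theory of sample average approximation is usually developed on compact sets, with a square integrable random Lipschitz constant. See \cite[Chapter 5]{SDR} for static problems and \cite{CIM} for dynamic programming. Parametric minimax rates for robust control are proved in \cite{WMS} under Lipschitz and boundedness assumptions, and faster regret rates under margin conditions in \cite{WBG}. Work on heavy-tailed reinforcement learning, such as \cite{ZS}, concerns heavy-tailed rewards. Here the rewards are bounded, while the state and its random Lipschitz constant may have no moment of any positive order. The closest results in this regime concern the empirical characteristic function. Cs\"org\H o \cite{C} showed that its functional central limit theorem can fail when only low logarithmic moments exist, and Marcus \cite{M} found the exact condition (see also \cite{Y}). Those results describe one estimator in a static problem. They do not give lower bounds for all ways of choosing a control.

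Our contribution is a pair of matching upper and lower bounds for Lipschitz systems with bounded Lipschitz rewards, when only the law $\mu$ of the large jumps is unknown. The bounds hold for every sample size and every tail bound no lighter than a fixed power law. For example, over the laws with $\mu(|\eta|>R)\lesssim(\log R)^{-\beta}$, the best possible regret in the worst problem has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|ccc}
Lipschitz constant of a jump $\eta$ & critical $\beta$ & below it & at it & above it\\ \hline
of order $|\eta|$ & $1$ & $n^{-\beta/(1+\beta)}$ & $n^{-1/2}\log n$ & $n^{-1/2}$\\
bounded & $1/2$ & $n^{-\beta}$ & $n^{-1/2}\log n$ & $n^{-1/2}$
\end{tabular}
\end{center}
So the root-$n$ rate extends far beyond power moments, but not to the generality of \cite{GW}. The first line is attained by the scalar equation $dX=u\,dL$ with reward $\cos X_T$. The second line is a purely dynamic effect. In that case the value function is Lipschitz, and the sampling error is of order $n^{-1/2}$ on every bounded set of states. However, one large jump takes the state to a region from which the controller can reach more positions than the sample can tell apart. To our knowledge both minimax rates are new.

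The upper bounds combine the theorem of \cite{GW} with chaining of bracketing type, as in \cite{O}. The lower bounds use the second moment method for mixtures of likelihoods \cite{IS}. The integral in our first threshold is that of the Salem--Zygmund condition for random Fourier series \cite{SZ}. Storing many test functions in distant parts of the state space, as our second example does, is also used in \cite{JM} for an uncontrolled problem with Gaussian noise.

Section 2 describes the model and states the theorems. Section 3 contains the estimates that we need, and Section 4 proves the theorems.

\section{Problem Formulation}

Fix $T>0$, $\lambda>0$ and a L\'evy measure $\nu_0$ on $\{\eta\in\R^q:0<|\eta|<1\}$. Let $\mu$ be a probability measure on $\{|\eta|\ge1\}$. On a canonical space we consider the following objects, which are independent under $\Pp_\mu$:
\begin{itemize}
\item a Brownian motion $W$ and a Poisson random measure $N_0$ with intensity $dt\,\nu_0(d\eta)$;
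\item the arrival times $\tau_1<\tau_2<\cdots$ of a Poisson process with rate $\lambda$;
\item marks $\xi_1,\xi_2,\dots$ and a sample $D=(\eta_1,\dots,\eta_n)$, all i.i.d.\ with law $\mu$.
\end{itemize}
Then $N=N_0+\sum_k\delta_{(\tau_k,\xi_k)}$ is a Poisson random measure with L\'evy measure $\nu_0+\lambda\mu$. The state $X$ takes values in $\R^d$ and solves
\begin{equation}\label{sde}
\begin{aligned}
dX_t={}&b(t,X_{t-},u_t)\,dt+\sigma(t,X_{t-},u_t)\,dW_t
+\int_{0<|\eta|<1}\gamma(t,X_{t-},u_t,\eta)\,\tilde N(dt,d\eta)\\
&+\int_{|\eta|\ge1}\gamma(t,X_{t-},u_t,\eta)\,N(dt,d\eta),\qquad X_s=x,
\end{aligned}
\end{equation}
where $\tilde N$ is the compensated measure. Let $A$ be a compact subset of a Euclidean space. The set $\mathcal A_s$ of controls consists of the $A$-valued processes that are predictable for the augmented filtration of the increments of $(W,N)$ after time $s$. The value function is
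\[
V_\mu(s,x)=\sup_{u\in\mathcal A_s}\E_\mu\Big(\int_s^Tf(t,X_t,u_t)\,dt+h(X_T)\Big).
\]

\begin{assumption}\label{a1}
The functions $b,\sigma,f,h$ are continuous, and Lipschitz in $x$ uniformly in the other variables. The rewards $f,h$ are bounded. The function $\gamma$ is Borel, is continuous in $(t,x,a)$, and satisfies
\begin{align*}
|\gamma(t,x,a,\eta)|&\le C|\eta|(1+|x|),\\
|\gamma(t,x,a,\eta)-\gamma(t,x',a,\eta)|&\le C|\eta|\,|x-x'|,\\
|\gamma(t,x,a,\eta)-\gamma(t,x,a',\eta)|&\le C|\eta|(1+|x|)\,|a-a'|\qquad\text{for }|\eta|\ge1.
\end{align*}
\end{assumption}

Assumption \ref{a1} is in force throughout. Its last inequality follows from the first when $A$ is finite. No nondegeneracy is required. The next assumption is imposed only where stated. It holds, for instance, when the large jumps are additive.

\begin{assumption}\label{a2}
For $|\eta|\ge1$ we have $|\gamma(t,x,a,\eta)-\gamma(t,x',a',\eta)|\le C(|x-x'|+|a-a'|)$.
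\end{assumption}

Fix an initial state $x_0$. The controller knows the whole model except $\mu$. An \emph{estimator} is a Borel function $\hat v$ of $D$. A \emph{strategy} is a measurable $A$-valued function $u$ of time, $D$ and the noise on $[0,T]$ which, under every $\Pp_\mu$, is predictable for the augmented filtration generated by $D$ and $(W,N)$. A strategy may therefore keep learning while it acts.

A \emph{tail bound} is a nonincreasing function $G:[0,\infty)\to(0,1]$ that tends to zero and satisfies
\begin{equation}\label{norm}
G(y)\ge\min(1,e^{16-y/2}).
\end{equation}
Let $\mathcal M_G$ be the set of laws $\mu$ with $\mu(\log|\eta|>y)\le G(y)$ for all $y\ge0$. Condition \eqref{norm} says that $\mathcal M_G$ admits tails of order $R^{-1/2}$; its constants are chosen for convenience. Every $\mu$ belongs to some $\mathcal M_G$. The minimax error and the minimax regret are
\begin{align*}
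\mathcal E_n(G)&=\inf_{\hat v}\sup_{\mu\in\mathcal M_G}\E_\mu\big|\hat v-V_\mu(0,x_0)\big|,\\
\mathcal R_n(G)&=\inf_{u}\sup_{\mu\in\mathcal M_G}\Big\{V_\mu(0,x_0)-\E_\mu\Big(\int_0^Tf(t,X_t,u_t)\,dt+h(X_T)\Big)\Big\},
\end{align*}
where $u$ runs over strategies and $X_0=x_0$. Define
\[
r_n(G)=\inf_{y\ge0}\Big\{G(y)+\frac1{\sqrt n}\int_0^y\sqrt{\frac{G(z)}z}\,dz\Big\},
\qquad
s_n(G)=\frac1{\sqrt n}\int_0^n\frac{G(z)}{\sqrt z}\,dz.
\]
In $r_n$, the first term is the cost of cutting off the jumps above $e^y$, and the second is the cost of learning the others. Splitting the integral in $s_n$ at $y$, and using $G=1$ on $[0,1]$, gives
\begin{equation}\label{order}
2n^{-1/2}\le s_n(G)\le2r_n(G).
\end{equation}

The lower bounds use two problems. In both, $\lambda=T=q=1$, $\nu_0=0$, $\sigma=0$, $f=0$ and $x_0=0$. We write $L_t=\sum_{\tau_k\le t}\xi_k$.

\medskip\noindent\textbf{Problem I.} Here $d=1$, $A=[\frac12,1]$, $dX_t=u_t\,dL_t$ and $h(x)=\cos x$.

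\medskip\noindent\textbf{Problem II.} Let $\psi:\R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\psi(0)=1$. Put
\begin{equation}\label{gdef}
g(x,\eta)=\sum_{m\ge0}\sum_{k=1}^{2^m}\psi(x-2^m-k)\cos(2\pi k\eta).
\end{equation}
The bumps have disjoint supports, so $|g|\le1$ and $g$ is Lipschitz in $x$ uniformly in $\eta$. Take $d=2$, $A=\{0,1\}$ and
\[
dX^{(1)}_t=4u_tX^{(1)}_t\,dt+dL_t,\qquad
dX^{(2)}_t=\int_{|\eta|\ge1}\big(g(X^{(1)}_{t-},\eta)-X^{(2)}_{t-}\big)N(dt,d\eta).
\]
The reward is $h(x)=\max(-1,\min(x^{(2)},1))$.

\medskip
Problem I satisfies Assumption \ref{a1}, and Problem II satisfies both assumptions. From now on, constants $C$ may depend on the known part of the model and on $x_0$, but never on $n$, $G$, $\mu$ or $D$. In the theorems, $c>0$ is an absolute constant.

\begin{theorem}\label{t1}
Let $G$ be a tail bound and $n\ge1$. Under Assumption \ref{a1}, both $\mathcal E_n(G)$ and $\mathcal R_n(G)$ are at most $Cr_n(G)$. In Problem I, both are at least $c\,r_n(G)$.
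\end{theorem}

\begin{theorem}\label{t2}
Let $G$ be a tail bound and $n\ge1$. Under Assumptions \ref{a1} and \ref{a2}, both $\mathcal E_n(G)$ and $\mathcal R_n(G)$ are at most $Cs_n(G)$. In Problem II, both are at least $c\,s_n(G)$.
\end{theorem}

All the upper bounds are attained by dynamic programming with the empirical law $\hat\mu=n^{-1}\sum_i\delta_{\eta_i}$. This procedure does not use $G$.

\begin{corollary}\label{cor}
Let $G$ be a tail bound. Then $\mathcal R_n(G)=O(n^{-1/2})$ for every problem satisfying Assumption \ref{a1} if and only if $\int_1^\infty\sqrt{G(y)/y}\,dy<\infty$. The same rate holds for every problem satisfying both assumptions if and only if $\int_1^\infty G(y)y^{-1/2}dy<\infty$. Both statements also hold for $\mathcal E_n(G)$.
\end{corollary}

\begin{remark}
Taking $G(y)\asymp y^{-\beta}$ at infinity gives the table in the introduction. Taking $G(y)\asymp1/(y\log^2y)$ shows that a bound on $\int\log|\eta|\,d\mu$ does not ensure the root-$n$ rate in Problem I. Since $s_n(G)\ge2G(n)$, the minimax risks in both problems can tend to zero arbitrarily slowly. Over the class of all laws $\mu$ they do not tend to zero.
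\end{remark}

\begin{remark}
Deleting the jumps above $M$ from the empirical model, as in \cite{GW}, changes its value by at most $C\hat\mu(|\eta|>M)$, because the two states agree until such a jump occurs. The mean of this bound is at most $CG(\log M)$. Let $G(y)\asymp y^{-\beta}$ with $\beta<1$, and let $\log M_n=n^{1/(1+\beta)}$. Then $r_n(G)\asymp G(\log M_n)$. So in Problem I the cut-off at $M_n$ gives an estimator of optimal order. No method can improve the order by using the deleted observations, although there may be about $n^{1/(1+\beta)}$ of them.
\end{remark}

\section{Auxiliary Results}

For a vector $z$ put
\[
\ell(z)=1+\log^+|z|,\qquad w(z)=1\wedge\sqrt{\ell(z)/n}.
\]
For $y\ge1$ put $Q(y)=\int(1\wedge\ell(\eta)/y)^2\mu(d\eta)$. The function $Q$ is nonincreasing, and it dominates both $y^{-2}$ and $\mu(\ell>y)$. Without moments the value function need not be Lipschitz, so we first find a modulus of continuity.

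\begin{lemma}\label{mod}
If $y\ge1$ and $|x-x'|\le e^{-y}$, then $|V_\mu(s,x)-V_\mu(s,x')|\le CQ(y)$. Under Assumption \ref{a2}, $|V_\mu(s,x)-V_\mu(s,x')|\le C|x-x'|$ for all $x,x'$.
\end{lemma}

\begin{proof}
Let $X,X'$ start from $x,x'$ and use the same control. Condition on $(\tau_k,\xi_k)_{k\ge1}$, which is independent of $(W,N_0)$. By It\^o's formula and Gronwall's lemma, the conditional second moment of $X-X'$ grows by a factor at most $e^{Ct}$ over an interval of length $t$ without large jumps. The $k$th large jump multiplies $|X-X'|$ by at most $1+C|\xi_k|\le e^{C_0\ell(\xi_k)}$, for some $C_0\ge1$.

Let $\mathsf N=\#\{k:\tau_k\le T\}$ and $S=\sum_{k\le\mathsf N}\ell(\xi_k)$. The rewards are bounded and Lipschitz, so
\[
|V_\mu(s,x)-V_\mu(s,x')|\le C\,\E_\mu\big(1\wedge|x-x'|e^{C_0S}\big)
\le Ce^{-y/2}+C\,\Pp_\mu\big(S>y/(2C_0)\big).
\]
The first term is at most $Cy^{-2}\le CQ(y)$. For the second, subadditivity and the Cauchy--Schwarz inequality give
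\[
1_{\{S>y/(2C_0)\}}\le4C_0^2(1\wedge S/y)^2\le4C_0^2\,\mathsf N\sum_{k\le\mathsf N}(1\wedge\ell(\xi_k)/y)^2.
\]
The right side has mean $4C_0^2\,\E(\mathsf N^2)Q(y)$. Under Assumption \ref{a2}, we can replace $e^{C_0S}$ by $(1+C)^{\mathsf N}$, which is integrable.
\end{proof}

Next we describe the empirical strategy. Let $\mathcal U$ be the set of $A$-valued processes that are predictable for $(W,N_0)$ alone. When $u\in\mathcal U$ is used from time $s$, it is shifted in time and applied to the increments of $(W,N_0)$ after $s$. Let $Y$ be the corresponding solution of \eqref{sde} with the large jumps removed and $Y_s=x$. For bounded Borel $\phi$ define
\begin{align*}
K_\mu\phi(t,x,a)&=\int\phi\big(t,x+\gamma(t,x,a,\eta)\big)\mu(d\eta),\\
J^u_\mu\phi(s,x)&=\E\Big(\int_s^Te^{-\lambda(t-s)}(f+\lambda K_\mu\phi)(t,Y_t,u_t)\,dt+e^{-\lambda(T-s)}h(Y_T)\Big).
\end{align*}

Assumption \ref{a1} implies the hypotheses of \cite{GW}. Hence, for every $\mu$, the function $V_\mu$ satisfies \eqref{dpp} for all stopping times in $[s,T]$ of the noise after $s$ \cite[Theorem 2.1]{GW}. It is bounded and continuous, being the uniform limit of the continuous value functions of the cut-off problems. Apply \eqref{dpp} at the first large jump after $s$, or at $T$ if there is none. Up to and including that time, a control coincides with an element of $\mathcal U$. The time and the mark of the jump are independent of $(W,N_0)$. Integrating them out gives
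\begin{equation}\label{bell}
V_\mu=\sup_{u\in\mathcal U}J^u_\mu V_\mu.
\end{equation}

Choose a sequence $(u^i)$ that is dense in $\mathcal U$ for convergence in $dt\otimes d\Pp$-measure. By the usual stability of Lipschitz equations and dominated convergence, $J_\mu^uV_\mu(s,x)$ is continuous in $u$. So the supremum in \eqref{bell} may be taken over $(u^i)$, for every $\mu$. The map $\phi\mapsto\sup_iJ_\mu^{u^i}\phi$ is a contraction on bounded Borel functions, with constant $1-e^{-\lambda T}$. Iterating it shows that $\hat V:=V_{\hat\mu}$ is jointly Borel in $(D,s,x)$.

The \emph{empirical strategy} acts as follows. At time $0$ and after each large jump, if the current time and state are $(s,x)$, it selects the first $u^i$ such that
\begin{equation}\label{select}
J^{u^i}_{\hat\mu}\hat V(s,x)\ge\hat V(s,x)-1/n.
\end{equation}
It uses this control up to and including the next large jump. Given $D$, let $U(s,x)$ be the expected reward of this rule, started at $(s,x)$, under the true law $\mu$. The strong Markov property of the noise gives
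\begin{equation}\label{Ueq}
U(s,x)=J^{u^i}_\mu U(s,x),\qquad\text{where $u^i$ is selected at $(s,x)$}.
\end{equation}

The next lemma reduces both upper bounds to an estimate for $\Delta=K_{\hat\mu}V_\mu-K_\mu V_\mu$. The supremum of $|\Delta|$ over all states need not tend to zero, which is why the weight $w$ appears.

\begin{lemma}\label{stab}
Suppose that $|\Delta(t,x,a)|\le Z_t+Cw(x)$ for all $(t,x,a)$, where $Z_t\ge0$ is a measurable function of $(t,D)$. Put $B=\int_0^TZ_t\,dt+\int w\,d(\mu+\hat\mu)$. Then
\[
|\hat V-V_\mu|(s,x)+|U-V_\mu|(s,x)\le C\big(B+w(x)\big).
\]
\end{lemma}

\begin{proof}
Fix $D$ and assume $B<\infty$. For $|\eta|\ge1$, the growth bound on $\gamma$ gives
\[
w\big(x+\gamma(t,x,a,\eta)\big)\le C\big(w(x)+w(\eta)\big).
\]
Also $\E\ell(Y_t)\le1+\log(1+\E|Y_t|)\le C\ell(x)$, so $\E w(Y_t)\le Cw(x)$ by Jensen's inequality. Define
\[
\Psi(s)=\sup_{t\ge s}\sup_x\frac{|\hat V-V_\mu|(t,x)+|U-V_\mu|(t,x)}{B+w(x)}.
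\]
This function is monotone, and it is bounded because $w\ge n^{-1/2}$. For $u\in\mathcal U$, $\rho\in\{\mu,\hat\mu\}$ and $\phi\in\{\hat V,U\}$, the two bounds on $w$ yield
\begin{align*}
|J^u_\rho\phi-J^u_\rho V_\mu|(s,x)&\le C\big(B+w(x)\big)\int_s^T\Psi(t)\,dt,\\
|J^u_{\hat\mu}V_\mu-J^u_\mu V_\mu|(s,x)&\le C\big(B+w(x)\big).
\end{align*}
By \eqref{bell}, $|\hat V-V_\mu|\le\sup_u|J^u_{\hat\mu}\hat V-J^u_\mu V_\mu|$. By \eqref{select} and \eqref{Ueq}, $|U-\hat V|\le1/n+\sup_u|J^u_\mu U-J^u_{\hat\mu}\hat V|$. Since $1/n\le w$, we obtain $\Psi(s)\le C+C\int_s^T\Psi(t)\,dt$. Gronwall's lemma gives $\Psi\le C$.
\end{proof}

\begin{props}\label{chain}
Let $\mu\in\mathcal M_G$. The hypothesis of Lemma \ref{stab} holds with $\sup_t\E_\mu Z_t\le Cr_n(G)$. Under Assumption \ref{a2}, it holds with $\sup_t\E_\mu Z_t\le Cn^{-1/2}$.
\end{props}

\begin{proof}
\emph{Step 1: finite approximations.} Fix $t$. For $\zeta=(x,a)$ put $F_\zeta(\eta)=V_\mu(t,x+\gamma(t,x,a,\eta))$, so that $\Delta(t,x,a)=(\hat\mu-\mu)F_\zeta$. For $j\ge0$ let
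\[
\Theta_j=\{(x,a)\in\R^d\times A:\ell(x)\le2^j\},\qquad Q_j=Q(2^j).
\]
If $\ell(\eta)\le2^j$, the map $\zeta\mapsto x+\gamma(t,x,a,\eta)$ has Lipschitz constant at most $C\exp(2\cdot2^j)$ on $\Theta_j$. Take a net in $\Theta_j$, independent of $t$, with mesh $C^{-1}\exp(-3\cdot2^j)$ and at most $\exp(C'2^j)$ points. Let $\pi_j\zeta$ be a nearest point of the net, and put $F^j_\zeta=F_{\pi_j\zeta}1_{\{\ell\le2^j\}}$. By Lemma \ref{mod},
\begin{equation}\label{env}
|F_\zeta-F^j_\zeta|\le e_j:=C\big(Q_j+1_{\{\ell>2^j\}}\big),\qquad\zeta\in\Theta_j.
\end{equation}
The functions $e_j$ are uniformly bounded and nonincreasing in $j$, and $\mu(e_j)+\mu(e_j^2)\le CQ_j$.

Under Assumption \ref{a2} we put $F^j_\zeta=F_{\pi_j\zeta}$ instead, and redefine $Q_j=4^{-j}$ and $e_j=CQ_j$. The Lipschitz bound in Lemma \ref{mod} gives $|F_\zeta-F_\zeta^j|\le e_j$, and the other properties of $e_j$ remain true.

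\emph{Step 2: chaining.} We use the following consequence of Bernstein's inequality \cite[Lemma 19.33]{V}. If $\mathcal F$ is a finite class of bounded functions and $H=\log(1+\#\mathcal F)$, then
\[
\E_\mu\max_{F\in\mathcal F}|(\hat\mu-\mu)F|
\le C\sqrt{H/n}\,\max_{\mathcal F}\|F\|_{L^2(\mu)}+C(H/n)\max_{\mathcal F}\|F\|_\infty.
\]
Let $\Gamma_j=\max_{\zeta\in\Theta_j}|(\hat\mu-\mu)(F^{j+1}_\zeta-F^j_\zeta)|$. This maximum involves at most $\exp(C2^j)$ functions, each bounded in absolute value by $2e_j$. Hence $\E_\mu\Gamma_j\le C\sqrt{2^jQ_j/n}+C2^j/n$. We also have $\E_\mu\Gamma_j\le4\mu(e_j)\le CQ_j$. Using the first bound when $2^j/n\le Q_j$ and the second otherwise, we get
\[
\E_\mu\Gamma_j\le C\sqrt{2^jQ_j/n}.
\]
Next let
\[
\Gamma=\sup_{j\ge0}\Big(\max_{\zeta\in\Theta_j}|(\hat\mu-\mu)F^j_\zeta|-C_1\sqrt{2^j/n}\Big)^+.
\]
For $z>0$, Hoeffding's inequality and a union bound give
\[
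\Pp_\mu(\Gamma>z)\le2\sum_{j\ge0}\exp\big(C2^j-C_1^22^j/C-nz^2/C\big).
\]
So $\E_\mu\Gamma\le Cn^{-1/2}$ if $C_1$ is large enough.

Fix $k\ge0$. Given $\zeta=(x,a)$, let $i$ be the first index with $\zeta\in\Theta_i$. Then $2^i\le2\ell(x)$ and
\[
F_\zeta=F^i_\zeta+\sum_{i\le j<k}(F^{j+1}_\zeta-F^j_\zeta)+(F_\zeta-F^{i\vee k}_\zeta).
\]
Therefore $|\Delta(t,x,a)|\le Z_t+C_1\sqrt{2\ell(x)/n}$, where $Z_t=\Gamma+\sum_{j<k}\Gamma_j+(\hat\mu+\mu)e_k$. Since $\Delta$ is bounded, this gives $|\Delta|\le Z_t+Cw(x)$. The variable $Z_t$ is measurable in $(t,D)$, and
\begin{equation}\label{EZ}
\E_\mu Z_t\le C\Big(n^{-1/2}+Q_k+\sum_{j<k}\sqrt{2^jQ_j/n}\Big).
\end{equation}
Under Assumption \ref{a2} we have $Q_j=4^{-j}$, and a large $k$ finishes the proof.

\emph{Step 3: the choice of $k$ in general.} Fix $y\ge0$. Let $Q'_j$ be the part of the integral $Q_j$ taken over $\{\log|\eta|\le y\}$. Then $Q_j\le Q'_j+G(y)$ and $Q'_j\to0$. Let $k$ be the first index with $Q'_k\le G(y)$. Then $Q_k\le2G(y)$, and $Q_j\le2Q'_j$ for $j<k$.

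Divide $\{\log|\eta|\le y\}$ into its intersections with $\{\log|\eta|\le1\}$ and with $\{2^i<\log|\eta|\le2^{i+1}\}$, $i\ge0$. Call their masses $m_{-1}$ and $m_i$. For $i\ge0$ we have $m_i\le G(2^i)$, and $m_i=0$ unless $2^i<y$. On the piece with index $i\ge-1$ we have $\ell\le2^{i+2}$. Hence
\begin{align*}
\sum_{j\ge0}\sqrt{2^jQ'_j}
&\le\sum_{i\ge-1}\sqrt{m_i}\sum_{j\ge0}2^{j/2}(1\wedge2^{i+2-j})\\
&\le C\sum_{i\ge-1}\sqrt{2^im_i}
\le C+C\int_0^y\sqrt{G(z)/z}\,dz.
\end{align*}
The last step uses $\sqrt{2^iG(2^i)}\le2\int_{2^{i-1}}^{2^i}\sqrt{G(z)/z}\,dz$. Choose $y$ attaining the infimum in $r_n(G)$ up to a factor $2$. The claim follows from \eqref{EZ} and \eqref{order}.
\end{proof}

The last lemma is the form of the second moment method that we need. Let $\lambda=T=1$. Let $\mu_*$ and $\mu_v=(1+\chi_v)\mu_*$ be probability measures, where $\chi_v(\eta)$ is bounded and jointly measurable, and give the parameter $v$ a prior law $\pi$. Suppose that $\kappa(v,v'):=\int\chi_v\chi_{v'}\,d\mu_*\ge0$. For a measurable set $\mathcal C$ of pairs of parameters, put
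\[
I(\mathcal C)=\iint_{\mathcal C}e^{2n\kappa(v,v')}\pi(dv)\pi(dv').
\]

\begin{lemma}\label{second}
\begin{enumerate}
\item Let $S$ be a set of parameters that depends measurably on $D$ and the noise on $[0,1]$. If $S\times S\subset\mathcal C$ always, then $\int\Pp_{\mu_v}(v\in S)\,\pi(dv)\le I(\mathcal C)^{1/2}$.
\item Suppose that the total mass of $I$ is at most $2$, and that $V_{\mu_v}(0,x_0)\ge V_{\mu_*}(0,x_0)+\epsilon$ for all $v$. Then every estimator has mean absolute error at least $\epsilon/16$ under $\mu_*$ or under some $\mu_v$.
\end{enumerate}
The same holds if each mark and each observation carries an auxiliary label, and $\mu_*,\mu_v$ are laws of labelled marks.
\end{lemma}

\begin{proof}
On the $\sigma$-field of $D$ and the noise on $[0,1]$, together with any labels, the density of $\Pp_{\mu_v}$ with respect to $\Pp_{\mu_*}$ is
\[
\Lambda_v=\prod_{i\le n}\big(1+\chi_v(\eta_i)\big)\prod_{\tau_k\le1}\big(1+\chi_v(\xi_k)\big).
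\]
Since $\int\chi_v\,d\mu_*=0$, we have $\E_{\mu_*}\Lambda_v\Lambda_{v'}=(1+\kappa)^ne^\kappa\le e^{2n\kappa}$. The Cauchy--Schwarz inequality gives
\[
\int\Pp_{\mu_v}(v\in S)\,\pi(dv)=\E_{\mu_*}\int_S\Lambda_v\,\pi(dv)
\le\Big(\E_{\mu_*}\iint_{\mathcal C}\Lambda_v\Lambda_{v'}\,\pi(dv)\pi(dv')\Big)^{1/2},
\]
which proves the first assertion.

For the second, let $O=\{\hat v\ge V_{\mu_*}(0,x_0)+\epsilon/2\}$. If $\Pp_{\mu_*}(O)\ge1/8$, the mean error under $\mu_*$ is at least $\epsilon/16$. Otherwise $\int\Pp_{\mu_v}(O)\,\pi(dv)\le(2\Pp_{\mu_*}(O))^{1/2}\le1/2$. The mean error under $\mu_v$, averaged over $v$, is then at least $\epsilon/4$.
\end{proof}

\section{The Proof of the Theorems}

\begin{proof}[Proof of the upper bounds]
Use the estimator $\hat V(0,x_0)$ and the empirical strategy. By Lemma \ref{stab}, the mean error and the regret under $\mu\in\mathcal M_G$ are at most
\[
C\Big(\sup_t\E_\mu Z_t+\int w\,d\mu+w(x_0)\Big).
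\]
Here $w(x_0)\le Cn^{-1/2}$, and
\[
\int w\,d\mu\le n^{-1/2}+\frac1{2\sqrt n}\int_0^n\frac{\mu(\log|\eta|>z)}{\sqrt z}\,dz\le s_n(G).
\]
Proposition \ref{chain} and \eqref{order} now give the upper bounds in both theorems.
\end{proof}

For the lower bounds, put $G_j=G(2^j)$ and $p_j=G_j-G_{j+1}$ for $j\ge5$. All sums over $j$ below start at $5$. By \eqref{norm}, $G=1$ on $[0,32]$. Hence
\begin{equation}\label{ptail}
\sum_jp_j=1,\qquad\sum_{j:\,2^j>y}p_j\le G(y)\quad\text{for all }y\ge0.
\end{equation}
If $(\theta_j)_{j\ge4}$ is nondecreasing and $\theta_4=0$, then
\begin{equation}\label{abel}
\sum_jp_j\theta_j=\sum_jG_j(\theta_j-\theta_{j-1}).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{t1}]
We start from a law under which all controls are equally good, and hide one frequency $v$ in the jumps of every size.

\emph{Step 1: the laws.} For $0<\delta\le\frac12$ put $\Phi_\delta(a)=(1-|a|/\delta)^+$. The continuous $2\pi$-periodic function $\sum_{m\in\mathbb Z}(-1)^m\Phi_\delta(a-\pi m)$ has Fourier coefficients
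\[
\rho_\delta(\{k\})=\frac{2(1-\cos\delta k)}{\pi\delta k^2}\quad\text{for odd }k,
\]
and zero for even $k$. These coefficients are nonnegative and summable, and the function equals $1$ at the origin. So $\rho_\delta$ is a symmetric probability measure on the odd integers, and
\begin{equation}\label{fejer}
\int\cos(a\eta)\,\rho_\delta(d\eta)=\Phi_\delta(a)\quad(|a|\le2),\qquad
\rho_\delta(|\eta|>R)\le\frac4{\delta R}\quad(R\ge1).
\end{equation}
In particular, for $a,v\in A=[\frac12,1]$,
\begin{equation}\label{orth}
\int\cos(a\eta)\,\rho_\delta(d\eta)=0,\qquad
\int\cos(a\eta)\cos(v\eta)\,\rho_\delta(d\eta)=\tfrac12\Phi_\delta(a-v).
\end{equation}

Set $\delta_j=\exp(-2^{j-1})$ and $\theta_j=1\wedge\sqrt{2^{j-1}/(nG_j)}$. For $v\in A$ define
\[
\mu_v(d\eta)=\tfrac34\rho_{1/2}(d\eta)+\tfrac14\sum_jp_j\big(1+\theta_j\cos(v\eta)\big)\rho_{\delta_j}(d\eta).
\]
Define $\mu_*$ by the same formula without the cosine terms. By \eqref{orth}, these are symmetric probability measures.

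They belong to $\mathcal M_G$. Only $y>32$ needs checking. If $2^j\le y$, then \eqref{fejer} gives $\rho_{\delta_j}(|\eta|>e^y)\le4e^{-y/2}$. By \eqref{ptail} and \eqref{norm}, each of our laws gives $\{\log|\eta|>y\}$ mass at most
\[
6e^{-y}+\tfrac12\big(G(y)+4e^{-y/2}\big)\le\tfrac12G(y)+8e^{-y/2}\le G(y).
\]

\emph{Step 2: the rewards.} For a symmetric law $\mu$ with characteristic function $\varphi$, and for any strategy, the compensation formula gives
\[
\E_\mu\cos X_t=1+\int_0^t\E_\mu\big[(\varphi(u_s)-1)\cos X_s\big]ds.
\]
It follows that
\begin{equation}\label{cos}
\E_\mu\cos X_1=e^{-1}+\int_0^1e^{t-1}\,\E_\mu\big[\varphi(u_t)\cos X_t\big]dt.
\end{equation}
The characteristic function of $\mu_*$ vanishes on $A$, so $V_{\mu_*}(0,0)=e^{-1}$. That of $\mu_v$ is
\[
\varphi_v(a)=\tfrac18\sum_jp_j\theta_j\Phi_{\delta_j}(a-v),\qquad a\in A.
\]
Put $\epsilon=\frac18\sum_jp_j\theta_j$ and $\delta=\delta_5=e^{-16}$. Then $\varphi_v(v)=\epsilon$ and $0\le\varphi_v(a)\le\epsilon1_{\{|a-v|<\delta\}}$ on $A$. The constant control $v$ earns $e^{\epsilon-1}$, so
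\begin{equation}\label{gap1}
V_{\mu_v}(0,0)\ge e^{-1}+\epsilon/e.
\end{equation}

\emph{Step 3: the frequency cannot be found.} Let the prior be uniform on $A$. Label each mark by the component of the mixture from which it is drawn. Then $\chi_v=\theta_j\cos(v\eta)$ on component $j$, and $\chi_v=0$ on the component $\rho_{1/2}$. Let $r=|v-v'|>0$. By \eqref{orth} and the bound $np_j\theta_j^2\le2^{j-1}$,
\[
0\le2n\kappa(v,v')=\frac n4\sum_jp_j\theta_j^2\Phi_{\delta_j}(r)
\le\frac14\sum_{j:\,2^{j-1}<\log(1/r)}2^{j-1}\le\frac12\log\frac1r.
\]
Moreover $\kappa=0$ when $r\ge\delta$. For $\mathcal C=\{|v-v'|<2\delta\}$ we get
\[
I(\mathcal C)\le4\int_0^{2\delta}r^{-1/2}dr=8\sqrt{2\delta}<\frac1{100},
\]
and the total mass of $I$ is less than $2$. The second part of Lemma \ref{second} and \eqref{gap1} give $\mathcal E_n(G)\ge\epsilon/(16e)$.

For a strategy $u$ and a time $t$, apply the first part of the lemma with $S=\{v:|u_t-v|<\delta\}$. Together with \eqref{cos}, it gives
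\begin{equation}\label{blind}
\int\E_{\mu_v}\cos X_1\,\pi(dv)\le e^{-1}+\epsilon/10.
\end{equation}
Comparing this with \eqref{gap1}, we obtain $\mathcal R_n(G)\ge\epsilon/4$.

\emph{Step 4: the size of $\epsilon$.} Let $k\ge5$ be the first index with $\theta_k=1$. Then $8\epsilon\ge\sum_{j\ge k}p_j=G_k$. If $k=5$, we are done, since $r_n(G)\le G(0)=1=G_5$. Otherwise $\theta_{j-1}\le\theta_j/\sqrt2$ for $5\le j<k$, and \eqref{abel} gives
\[
8\epsilon\ge\frac14\sum_{j<k}G_j\theta_j=\frac1{4\sqrt{2n}}\sum_{j<k}\sqrt{2^jG_j}.
\]
On the other hand, $\int_0^{2^k}\sqrt{G(z)/z}\,dz\le3\sum_{j<k}\sqrt{2^jG_j}$. Taking $y=2^k$ in the definition of $r_n(G)$ shows that $\epsilon\ge c\,r_n(G)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t2}]
The minimax risks do not increase with $n$, and $s_n(G)=2$ for $n\le32$. So we may assume $n\ge32$. This time we hide a different frequency for each size of jump. The higher frequencies are worth more, but they can be used only far from the origin.

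\emph{Step 1: the laws.} Let $j_n=\lfloor\log_2n\rfloor$ and $M_j=2^{2^j}$. Let $\mu_*$ give mass $p_j$ to the interval $[M_j-1,M_j)$, spread uniformly, for each $j\ge5$. Under the prior, let $v=(v_5,\dots,v_{j_n})$ have independent coordinates, with $v_j$ uniform on the integers in $(M_j/2,M_j]$. These ranges are disjoint. Put
\[
\theta_j=\frac14\sqrt{2^{j\wedge j_n}/n},\qquad
\chi_v(\eta)=\sum_{j\le j_n}\theta_j\cos(2\pi v_j\eta),\qquad\mu_v=(1+\chi_v)\mu_*.
\]
We have $\sum_{j\le j_n}\theta_j\le\frac14(1-2^{-1/2})^{-1}<1$. So $\mu_v$ is a probability measure, and it also gives mass $p_j$ to $[M_j-1,M_j)$. Since $\log M_j<2^j$, \eqref{ptail} shows that all these laws belong to $\mathcal M_G$.

\emph{Step 2: the rewards.} Put $\bar g_\mu(x)=\int g(x,\eta)\mu(d\eta)$. Since $|X^{(2)}|\le1$, the compensation formula gives, for any strategy,
\begin{equation}\label{rew2}
\E_\mu h(X_1)=\E_\mu X^{(2)}_1=\int_0^1e^{t-1}\,\E_\mu\bar g_\mu(X^{(1)}_t)\,dt.
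\end{equation}
We have $\bar g_{\mu_*}=0$, so $V_{\mu_*}(0,0)=0$. Let $k(x)$ be the index $k$ of the bump in \eqref{gdef} that is nonzero at $x$, and let $k(x)=0$ if there is none. By orthogonality of the cosines,
\begin{equation}\label{gbar}
0\le\bar g_{\mu_v}(x)\le\tfrac12\sum_{j\le j_n}\theta_j1_{\{k(x)=v_j\}},
\end{equation}
with equality on the right when $x$ is an integer.

A controller who knows $v$ can act as follows. If the first jump lands in $[M_j-1,M_j)$, use $u=1$ for the time that the drift needs to carry $X^{(1)}$ to $M_j+v_{j\wedge j_n}$, and use $u=0$ afterwards. This time is at most $\frac14\log(2M_j/(M_j-1))<\frac14$. At the target, $\bar g_{\mu_v}=\theta_j/2$. The event $\{\tau_1\le\frac14,\ \tau_2>1\}$ has probability $1/(4e)$ and is independent of $\xi_1$. On this event $X^{(1)}$ is at the target throughout $[\frac12,1]$. Put $\epsilon=\sum_jp_j\theta_j$. Since $\bar g_{\mu_v}\ge0$, \eqref{rew2} gives
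\begin{equation}\label{gap2}
V_{\mu_v}(0,0)\ge\frac{1-e^{-1/2}}{8e}\,\epsilon\ge\frac\epsilon{60}.
\end{equation}

\emph{Step 3: the frequencies cannot be found.} Orthogonality also gives
\[
2n\kappa(v,v')=\sum_{j\le j_n}\frac{2^j}{16}1_{\{v_j=v'_j\}}.
\]
The events $\{v_j=v'_j\}$ are independent and have probabilities $2/M_j$, and $\exp(2^j/16)\le M_j^{1/2}$. So the total mass of $I$ is at most $\prod_j(1+2M_j^{-1/2})\le2$, and $I(\{v_j=v'_j\})\le4M_j^{-1/2}$. The second part of Lemma \ref{second} and \eqref{gap2} give $\mathcal E_n(G)\ge\epsilon/960$.

Under a strategy, $X^{(1)}_t$ is a measurable function of $D$ and the noise. Apply the first part of the lemma with $S=\{v:v_j=k(X^{(1)}_t)\}$. By \eqref{rew2} and \eqref{gbar},
\[
\int\E_{\mu_v}h(X_1)\,\pi(dv)\le\sum_{j\le j_n}\theta_jM_j^{-1/4}
\le\theta_5\sum_{i\ge0}2^{i/2-8\cdot2^i}\le\frac{\theta_5}{200}\le\frac\epsilon{200}.
\]
Comparing this with \eqref{gap2}, we obtain $\mathcal R_n(G)\ge\epsilon/100$.

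\emph{Step 4: the size of $\epsilon$.} By \eqref{abel},
\[
\epsilon\ge\frac14\sum_{j\le j_n}G_j\theta_j=\frac1{16\sqrt n}\sum_{j\le j_n}2^{j/2}G_j.
\]
Since $n<2^{j_n+1}$, we have $\int_0^nG(z)z^{-1/2}dz\le3\sum_{j\le j_n}2^{j/2}G_j$. Hence $\epsilon\ge s_n(G)/48$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The sequence $\sqrt n\,s_n(G)$ increases to $\int_0^\infty G(z)z^{-1/2}dz$. Letting $y\to\infty$ gives $\sqrt n\,r_n(G)\le\int_0^\infty\sqrt{G(z)/z}\,dz$. Conversely, suppose that $\sqrt n\,r_n(G)$ is bounded, and let $y_n$ attain the infimum up to a factor $2$. Then $G(y_n)\to0$, so $y_n\to\infty$, while $\int_0^{y_n}\sqrt{G(z)/z}\,dz$ stays bounded. Hence the full integral is finite. The corollary now follows from the two theorems.
\end{proof}

\begin{remark}
Two actions also suffice for the regret bound in Theorem \ref{t1}. Take $u_t\in\{0,1\}$, $dY_t=\frac12u_t\,dt$, $Y_0=\frac12$ and $dX_t=Y_t\,dL_t$, with reward $\cos X_1$. Then $Y$ is a strategy for Problem I, so \eqref{blind} holds. A controller who knows $v$ can move $Y$ to $v$ and hold it there for time $2-2v$, earning at least $e^{-1}(1+(2-2v)\epsilon)$. The regret, averaged over $v$, is therefore at least $(\frac1{2e}-\frac1{10})\epsilon\ge c\,r_n(G)$.
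\end{remark}

\begin{remark}
Both thresholds are caused by the optimization. By the contraction property of \eqref{bell}, changing one observation changes $\hat V$ by at most $C/n$. The Efron--Stein inequality then gives $\operatorname{Var}\hat V(0,x_0)\le C/n$ for every $\mu$. If $A$ is a single point, $\E_\mu\hat V(0,x_0)$ is the expected reward when the marks are drawn from $D$ with replacement. With probability at least $1-C/n$ no index is drawn twice before time $T$, and the marks are then i.i.d.\ with law $\mu$. So the bias is at most $C/n$. With one action, therefore, the rate $n^{-1/2}$ holds uniformly over all laws $\mu$.
\end{remark}

\end{document}
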